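# When Blended Optimal Transports Compose: A Spectral Classification for Analytic Conditional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

All-to-all condition transfer learns an optimal transport (OT) map between every pair of conditional distributions. On the real line, such maps can be averaged and chained without losing optimality, so they are cycle consistent. We determine when this happens in higher dimension, for the quadratic cost and positive real-analytic densities on $\mathbb R^d$. If every composition of two convex combinations of transfer maps is optimal, then all transfers are *spectral*: they apply increasing scalar functions to generalized eigenvalues of the data point and leave its frame unchanged. The converse also holds. We list all possible spectral structures. Besides coordinatewise and radial maps, they include matrix eigenvalues and singular values, exceptional structures in dimensions 27 and 54, and Clifford families. For smooth maps we prove a local normal form on a dense open set. For an arbitrary group of analytic OT maps, we prove that each element is determined, up to a spectral map, by the image of one point.

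## 1 Introduction

Flow-based generative models move one distribution to another along an ordinary differential equation. In *condition transfer*, the two distributions are conditionals $P_{c_1}$ and $P_{c_2}$, and the flow edits an attribute of a sample while keeping its content. Ikeda et al. [1] proposed to learn the OT maps $T_{c_1\to c_2}$ for all pairs at once, even when each condition is observed only once.

Their discussion raises two structural issues. One would like a representation $x=f(z,c)$ in which transfer keeps the content $z$ fixed. One would also like cycle consistency,
$$T_{c_2\to c_3}\circ T_{c_1\to c_2}=T_{c_1\to c_3}.\tag{1}$$
OT has both properties in dimension one, because averages and compositions of increasing functions are increasing. In higher dimension, (1) generally fails. Coordinatewise and radial maps are the familiar exceptions [3, 4].

This paper asks for all settings in which the one-dimensional mechanism survives. We allow transfers to be *blended*, that is, averaged with each other or with the identity. Stopping a straight flow early gives a blend, and so does multimarginal interpolation [2]. We then require that two blends applied in succession give an optimal map. This requirement is stronger than (1). Some strengthening is necessary for a classification, since every OT map between positive smooth densities belongs to a cycle-consistent family, its own displacement interpolation.

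The contributions are the following.

- For real-analytic maps, the requirement holds exactly when all transfers are spectral for one common structure (Theorem 3.1). Table 1 lists the possible building blocks. The all-to-all problem then reduces to one-dimensional OT (Corollary 3.2).
- For smooth maps, we give the local form of all solutions on a dense open set (Theorem 3.4).
- Without blending, every group of analytic OT maps is spectral up to the motion of one point (Theorem 3.5).

Examples show that neither analyticity nor blending can be removed from the classification.

## 2 Preliminaries

### 2.1 Optimal transport

A *Brenier map* is the gradient of a convex $C^1$ function on $\mathbb R^d$. A $C^1$ map is Brenier exactly when its Jacobian is symmetric and positive semidefinite everywhere.

Suppose two distributions have finite second moments and positive real-analytic densities on $\mathbb R^d$. Their OT map for the quadratic cost is the unique Brenier map carrying one to the other [6], and it is an analytic diffeomorphism [7, 8]. Adding nondegenerate Gaussian noise to any distribution produces a positive analytic density.

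### 2.2 Isoparametric submanifolds

A normal vector field along a submanifold $M\subset\mathbb R^d$ is *parallel* if its derivatives along $M$ are tangent to $M$. A connected submanifold is *isoparametric* if it has local parallel normal frames, and the derivative of each parallel normal field, as an operator on $TM$, has constant eigenvalues. Points, spheres, and the symmetric matrices with prescribed distinct eigenvalues are examples.

We use the following results of Terng [9, 10]; see also [11, Chapter 6].

**(I1)** Every isoparametric submanifold is an open subset of a complete one. A complete one is analytic and has a global parallel normal frame.

**(I2)** Let $M$ be complete, and let $\Sigma$ be its affine normal space at a point. The focal points in $\Sigma$ form finitely many hyperplanes, whose reflections generate a finite group $\Gamma$, the *Weyl group*. The *leaves* $\{z+\xi(z):z\in M\}$, with $\xi$ a parallel normal field, partition $\mathbb R^d$. Each leaf meets $\Sigma$ in exactly one $\Gamma$-orbit. Every $\Gamma$-invariant polynomial on $\Sigma$ extends to a polynomial that is constant on leaves.

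**(I3)** After a translation, a complete $M$ is an orthogonal product of a linear subspace, a point at the origin, and compact irreducible isoparametric submanifolds. Each compact factor lies in a sphere about the origin and affinely spans its ambient factor. These compact factors correspond to the irreducible factors of $\Gamma$.

We also use the classification of the irreducible factors.

**(I4)** In codimension one they are spheres. With Weyl group $A_2$, they are the isospectral sets of trace-free Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$ [12]. With Weyl group $B_2$, they are the Clifford examples of [13] or the homogeneous examples in real and complex skew-symmetric $5\times5$ matrices [14]. In codimension at least three, they are principal orbits of isotropy representations of irreducible symmetric spaces [15].

## 3 Purpose and Method

**Composable classes.** Call a set $\mathcal T$ of Brenier maps *composable* if it is convex, contains the identity, and $S\circ T$ is a Brenier map for all $S,T\in\mathcal T$. We do not require $S\circ T\in\mathcal T$. Our purpose is to classify these sets.

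### 3.1 Spectral maps

A *spectral block of rank $k$* consists of a Euclidean space $V$, a compact isoparametric submanifold $M$ of codimension $k$ on which $|z|$ is constant, and a parallel orthonormal normal frame $e_1(z),\dots,e_k(z)$. In this frame, the Weyl group must be one of the following.

- **Type A:** all permutations of the coordinates.
- **Type B:** all signed permutations, or, for $k\ge2$, those with an even number of sign changes.

The position vector is a parallel normal field of $M$. By (I2), every $x\in V$ can therefore be written as
$$x=\sum_{a=1}^k\lambda_a\,e_a(z),\qquad z\in M,$$
and the *eigenvalues* $\lambda$ are unique up to $\Gamma$. For a function $h:\mathbb R\to\mathbb R$, required to be odd in type B, put
$$h[x]=\sum_{a=1}^k h(\lambda_a)\,e_a(z).\tag{2}$$

A *spectral system* is a choice of origin in $\mathbb R^d$ and an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_J$ into spectral blocks. Its *spectral maps* are
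$$T(x_1,\dots,x_J)=(h_1[x_1],\dots,h_J[x_J]),$$
with each $h_j$ continuous and nondecreasing. Appendix A.2 shows that these maps are well defined and Brenier, and that Table 1 lists all blocks.

| Type | Rank | Space | Eigenvalues |
|---|---|---|---|
| A | 1 | $\mathbb R$ | $x$ |
| A | 2 | $\mathbb R\oplus\mathbb R^n$ | $(t\pm\lVert y\rVert)/\sqrt2$ |
| A | $k\ge3$ | Hermitian $k\times k$ matrices over $\mathbb R,\mathbb C,\mathbb H$, or over $\mathbb O$ if $k=3$ | usual eigenvalues |
| B | 1 | $\mathbb R^n$ | $\lVert x\rVert$ |
| B | 2 | $\mathbb R^p\oplus\mathbb R^q$ | $(\lVert y\rVert\pm\lVert y'\rVert)/\sqrt2$ |
| B | 2 | Clifford examples; real or complex skew $5\times5$ matrices | two choices of frame, $45^\circ$ apart |
| B | $k\ge3$ | rectangular matrices over $\mathbb R,\mathbb C,\mathbb H$; complex symmetric; real or complex skew; quaternionic skew-Hermitian | singular values |
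| B | 3 | trace-free Hermitian $4\times4$ over $\mathbb H$ (dimension 27); complexified Hermitian $3\times3$ over $\mathbb O$ (dimension 54) | standard coordinates of the root systems $D_3$; $C_3$ |

*Table 1: The spectral blocks. Here $n,p,q\ge2$. The paired singular values of a skew-symmetric matrix are counted once, with the norm scaled accordingly.*

### 3.2 Intuition behind the classification

Write $T_t=\mathrm{id}+tX$. A product of two symmetric matrices is symmetric only when they commute. Optimality of $T_t\circ T_t$ therefore says that $DX(x+tX(x))$ commutes with $DX(x)$: the principal directions of an edit do not turn along its own displacement.

If $X(x)=x^2$ for a commutative product, this is the Jordan identity. We extend to general gradient fields the classical argument that the Jordan identity controls all higher powers [16]. This shows that two compositions control all of them.

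It follows that the edits move points within a family of flat subspaces, one coordinate at a time. Analyticity extends these subspaces until they meet each other, and the edits must be tangent to the meeting sets. This forces the transverse submanifolds to have constant principal curvatures, so Section 2.2 applies.

### 3.3 Theoretical guarantees

All proofs are in Appendix A.

**Theorem 3.1 (Classification).** *Let $\mathcal T$ be a convex set of real-analytic Brenier maps of $\mathbb R^d$ that contains the identity. The following are equivalent.*

1. *$\mathcal T$ is composable.*
2. *All members of $\mathcal T$ are spectral maps of one spectral system.*
3. *Every map obtained from $\mathcal T$ by finitely many compositions and convex combinations is Brenier.*

Given a spectral system, let $k_j$ be the rank of block $j$. Let $\rho_{j,c}$ be the law of a uniformly chosen eigenvalue of $x_j$ when $x\sim P_c$. In type B, the eigenvalue is given an independent random sign.

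**Corollary 3.2 (All-to-all transfer).** *Let the distributions $P_c$ have positive analytic densities on $\mathbb R^d$ and finite second moments, and fix $c_0$. The convex hull of $\{T_{c_0\to c}\}_c$ is composable if and only if all $T_{c\to c'}$ are spectral maps of one system.*

*In that case (1) holds, and the function $h_j$ of $T_{c\to c'}$ is the monotone rearrangement of $\rho_{j,c}$ onto $\rho_{j,c'}$. For every spectral map $\hat T$ of that system,*
$$\|\hat T-T_{c\to c'}\|_{L^2(P_c)}^2=\sum_jk_j\|\hat h_j-h_j\|_{L^2(\rho_{j,c})}^2.\tag{3}$$
*In particular, $W_2^2(P_c,P_{c'})=\sum_jk_jW_2^2(\rho_{j,c},\rho_{j,c'})$.*

The classification already has content for a single map.

**Corollary 3.3.** *Let $T$ be an analytic Brenier map, and put $T_t=(1-t)\,\mathrm{id}+tT$. If $T_t\circ T_t$ is Brenier for infinitely many $t\in(0,1]$, then $T$ is spectral.*

The next two theorems remove analyticity and blending, respectively.

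**Theorem 3.4 (Smooth maps).** *Let $\mathcal T$ be a composable set of $C^\infty$ maps. Every point of a dense open subset of $\mathbb R^d$ has a neighborhood $O$ and smooth functions $u_1,\dots,u_r$ on $O$, with $0\le r\le d$, such that $\langle\nabla u_a,\nabla u_b\rangle=\delta_{ab}$ and every $T\in\mathcal T$ has the form*
$$T(x)=x+\sum_{a=1}^r\big(h_a^T(u_a(x))-u_a(x)\big)\nabla u_a(x)\quad\text{on }O.\tag{4}$$
*Conversely, maps of the form (4) are gradients. They compose by composing the functions $h_a$, wherever the segment from $x$ to its first image stays in $O$.*

**Theorem 3.5 (Arbitrary groups).** *Let $G$ be a group of analytic Brenier diffeomorphisms of $\mathbb R^d$. There are a spectral system, a normal subgroup $N\subset G$ consisting of its spectral maps, and a dense open set $\Omega$ with the following property. If $g,g'\in G$ agree at one point of $\Omega$, then $g^{-1}g'\in N$.*

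Cycle consistency alone also forces a form of one-dimensionality.

**Proposition 3.6.** *Let $\{P_c\}$ have positive analytic densities on $\mathbb R^d$ and finite second moments, and suppose (1) holds. For each $c_0$ there is a line such that every map in the linear span of $\{T_{c_0\to c}\}_c$ is determined by its values on any nontrivial segment of that line.*

## 4 Related Works

Cycle-consistent families appear as *admissible deformations* in Boissard, Le Gouic and Loubes [3], and as *compatible measures* in Panaretos and Zemel [4]. These works give examples, and [4] records the criterion of commuting Jacobians. Aldroubi, Li and Rohde [5] study convex groups of OT maps, the notion closest to ours. De Lara and Ganassali [17] show that triangular cyclically monotone maps are coordinatewise. We know of no earlier classification of composable classes. In the opposite direction, Abdelgalil and Georgiou [18] prove that finite compositions of OT maps give every diffeomorphism isotopic to the identity on a compact manifold.

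The convexity of spectral functions is classical for matrices, normal decomposition systems and Jordan algebras [19, 20]. Our proof that spectral maps are Brenier follows that pattern. The new direction is the converse, in which the spectral structure is deduced from optimality with no symmetry assumed.

Several ingredients come from differential geometry. Commuting Hessians occur in the theory of orthogonal coordinates and hydrodynamic systems, where solutions depend on functions of one variable [21]. Proposition 3.6 is a version of that phenomenon. Lemma A.3 is the flat case of O'Neill's formula [22]. Wang [23] and Alexandrino [24] prove rigidity of transnormal functions and analytic transnormal maps. Step 1 of Proposition A.5 is a statement of this kind, for which we give a direct proof. The results (I1)–(I4) are used as published.

## 5 Examples

**Matrix data.** On symmetric matrices, $U\operatorname{diag}(\lambda)U^\top\mapsto U\operatorname{diag}(h(\lambda))U^\top$ is spectral for every continuous increasing $h$. Pushing any density forward by increasing bijections $h_c$ gives a cycle-consistent family, provided second moments are finite. The density need not be invariant under conjugation.

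**Clifford blocks.** Let $C_0,\dots,C_m$ be anticommuting symmetric involutions. Put $q_i=\langle C_ix,x\rangle$. Where $q\ne0$, put $C=\sum_iq_iC_i/|q|$ and $x_\pm=(x\pm Cx)/2$. For one of the two frames, (2) reads
$$h[x]=h(|x_+|)\frac{x_+}{|x_+|}+h(|x_-|)\frac{x_-}{|x_-|}.$$
For infinitely many such systems, the leaves are not orbits of any group of isometries [13]. Composable OT therefore need not come from a symmetry of the data space.

**Analyticity is needed.** In the plane, a spectral system consists of two perpendicular lines or one radial block. Let $u$ be the distance to a filled noncircular ellipse. Use (4) with $r=1$ outside the ellipse and the identity inside. Let $h$ range over the increasing diffeomorphisms of $[0,\infty)$ that equal the identity near $0$.

These smooth maps form a convex group. They are gradients, with Jacobian eigenvalues $h'(u)$ and $(1+\kappa h(u))/(1+\kappa u)$, where $\kappa>0$ is the curvature at the nearest point. Hence they are Brenier. For $h\ne\mathrm{id}$, their eigendirections rotate and their displacement lines have no common point, so they are not spectral.

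**Blending is needed.** Let $F$ be a convex quartic form. Put $\Psi=\mathrm{id}+\nabla F$ and $g_t(x)=\Psi(e^t\Psi^{-1}(x))$. Then
$$Dg_t(\Psi(z))=e^t\big(I+e^{2t}D^2F(z)\big)\big(I+D^2F(z)\big)^{-1},$$
so $(g_t)_{t\in\mathbb R}$ is a group of analytic Brenier maps.

Take $F=z_1^4+z_2^4+z_1^2z_2^2$ and $t\ne0$. The eigendirections at $z=(1,0)$ and $z=(1,1)$ differ, so $g_t$ is not coordinatewise. Its only fixed point is $0$, and $\nabla F(z)$ is not always parallel to $z$, so it is not radial. Thus $N\ne G$ can occur in Theorem 3.5.

## 6 Discussion

**What transfer preserves.** For composable analytic transfers, the preserved content is the frame $e_1(z),\dots,e_k(z)$ of each block. It is obtained from the spectral decomposition of the sample, without knowledge of its condition.

**Non-grouped data.** Suppose the spectral system is known. By Corollary 3.2, it suffices to estimate the conditional distribution of one scalar per block. Formula (3) converts the scalar errors exactly into the error of the transfer map. If the estimated distribution functions are continuous, strictly increasing, and symmetric in type B, the estimated transfers are exactly cycle consistent.

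**Scope.** We do not list all families satisfying only (1), nor the possible quotients $G/N$ in Theorem 3.5. Singular conditionals and approximate optimality are not covered.

## 7 Conclusion

For analytic maps, optimality of two successive blended transfers forces a spectral structure. That structure makes every longer chain optimal and reduces all-to-all OT to monotone rearrangement of eigenvalues. Its building blocks are exactly those of Table 1.

# Technical Appendices

## A Theories

### A.1 Notations

We write $\partial_v$ for the directional derivative. For smooth vector fields $Y,Z$, symmetry of second derivatives gives
$$(\partial_wDZ)v=(\partial_vDZ)w,\qquad D(\partial_YZ)=\partial_Y(DZ)+DZ\,DY.\tag{5}$$
A *gradient algebra* is a linear space of smooth gradient fields on $\mathbb R^d$ that is closed under $(Y,Z)\mapsto\partial_YZ$.

Let $L$ be a linear space of smooth fields whose Jacobians at each point are symmetric and commute. We use the following notation.

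- $\mathcal A_x$ is the unital algebra generated by $\{DX(x):X\in L\}$. It is spanned by the projections $Q_1,\dots,Q_m$ onto the joint eigenspaces $E_1,\dots,E_m$.
- A point is *regular* if $m$ is constant near it. Since $m$ is bounded and lower semicontinuous, regular points form a dense open set.
- A field in $L$ is *separating* at $x$ if its Jacobian there has $m$ distinct eigenvalues. Such fields exist, since only finitely many proper subspaces of $L$ must be avoided.
- Near a regular point, fix a separating field $X_0$ and write $A=DX_0=\sum_ia_iQ_i$. The $a_i$ stay distinct nearby, so $Q=(Q_i)_i$ is smooth there.
- At a regular point, $K_x=\{v:\partial_vQ(x)=0\}$.

Differentiating $AQ_i=a_iQ_i$ gives
$$Q_j(\partial_vA)Q_i=(a_i-a_j)\,Q_j(\partial_vQ_i)Q_i\qquad(i\ne j).\tag{6}$$
The matrix $\partial_vQ_i$ is the sum of $(I-Q_i)(\partial_vQ_i)Q_i$ and its transpose. Hence
$$v\in K_x\iff\partial_vA\in\mathcal A_x\iff\partial_vA\text{ commutes with }A.\tag{7}$$

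We also use a standard fact. If a smooth distribution contains $\partial_\sigma\sigma'$ for all its sections $\sigma,\sigma'$, then it is integrable and its leaves are open pieces of affine subspaces. We call such a distribution *flat*.

### A.2 Spectral maps are optimal

**Proposition A.1.** *Spectral maps are well defined and Brenier. Those of one system are closed under composition and convex combination.*

*Proof.* It suffices to treat one block. We first show that points $x,x'$ with eigenvalues $\lambda,\lambda'$ satisfy
$$\langle x,x'\rangle\le\max_{\gamma\in\Gamma}\langle\gamma\lambda,\lambda'\rangle.\tag{8}$$
By continuity, we may assume that $\lambda'$ lies on no focal hyperplane. Then $z\mapsto\sum_a\lambda'_ae_a(z)$ is an immersion with tangent space $T_zM$. At a point $z$ maximizing its inner product with $x$, the vector $x$ is normal to $M$. Its coordinates in the frame at $z$ belong to $\Gamma\lambda$, which proves (8).

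Put $F(t)=\int_0^th$ and $\phi(x)=\sum_aF(\lambda_a)$. This is well defined because $F$ is even in type B. For any decomposition of $x$, let $x'$ be the right side of (2). By (8) and Young's inequality,
$$\langle\tilde x,x'\rangle\le\phi(\tilde x)+\sum_aF^*(h(\lambda_a))\quad\text{for all }\tilde x,$$
with equality at $\tilde x=x$. Thus $\phi$ is convex and $x'\in\partial\phi(x)$.

Conversely, let $x'\in\partial\phi(x)$ have eigenvalues $\lambda'$. Testing the subgradient inequality on the span of a frame of $x'$ gives
$$\langle x,x'\rangle\ge\phi(x)+\sum_aF^*(\lambda'_a).$$
With (8), this forces equality in Young's inequality, so $\lambda'=h(\gamma\lambda)$ for some $\gamma\in\Gamma$. The convex set $\partial\phi(x)$ therefore lies on a sphere, and is a single point. Hence $\phi$ is $C^1$ and $h[x]=\nabla\phi(x)$. The closure properties follow from (2). ∎

By (I2), a polynomial $h$ gives a polynomial map. Every block therefore carries nonlinear analytic spectral maps.

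**Table 1.** The permitted Weyl groups are $A_{k-1}$ acting with a fixed line, $B_k$, and $D_k$. The groups $A_1$ and $B_1$ give spheres, and $D_2=A_1\times A_1$ gives a product of two spheres. The groups $A_2$ and $B_2$ are covered by (I4). The group $B_2$ preserves two pairs of perpendicular axes, which gives the two frames.

The other cases have irreducible Weyl group of rank at least three. By (I4), they are read from the table of restricted root systems of types $A,B,C,BC,D$ [25, Chapter X]. The coincidence $A_3=D_3$ makes the trace-free Hermitian $4\times4$ matrices a block of type B. Over $\mathbb R$ and $\mathbb C$, these are the real $3\times3$ matrices and the real skew $6\times6$ matrices. Over $\mathbb H$, they give the entry of dimension 27.

### A.3 Two compositions control all of them

**Proposition A.2.** *If $\mathcal T$ is a composable set of smooth maps, then $L=\operatorname{span}(\mathcal T-\mathrm{id})$ generates a gradient algebra under $(Y,Z)\mapsto\partial_YZ$.*

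*Proof.* **Step 1: eigenspaces do not turn.** Let $X,Y\in\mathcal T-\mathrm{id}$. The Jacobian of $(\mathrm{id}+X)\circ(\mathrm{id}+tY)$ is symmetric, so
$$[DX(x+tY(x)),\,DY(x)]=0\qquad(0<t\le1).\tag{9}$$
This extends to $t=0$ by continuity, and to all $X\in L$ by linearity. The notation of A.1 therefore applies to $L$. We work in a small neighborhood $O$ of a regular point.

Fix $x\in O$, and suppose $Y$ is separating at $x$. Taking $X=X_0$ in (9) shows that $Q_i(x+tY(x))$ commutes with $Q_i(x)$ for small $t\ge0$. Commuting orthogonal projections at distance less than one are equal. Hence, at $x$,
$$DQ[Y]=0,\qquad D^2Q[Y,Y]=0.\tag{10}$$

These equations hold for every $Y\in L$. To see this, choose a finite-dimensional subspace that contains $Y$ and $X_0$ and is spanned by elements of $\mathcal T-\mathrm{id}$. The convex set $\mathcal T-\mathrm{id}$ contains $0$, so it has interior in this subspace. Separating fields are dense there, and (10) is polynomial in $Y$.

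Thus all fields of $L$ take values in $K$. Differentiating $DQ[X_0]=0$ along $X_0$ and using (10) also gives
$$AX_0\in K.\tag{11}$$

**Step 2: an exchange identity.** Let $\mathcal V$ be the space of smooth fields $Z$ on $O$ with $DZ\in\mathcal A$. Take $Z\in\mathcal V$ and put $B=DZ$. Differentiate $AB=BA$ along $w$, apply the result to a vector $v$, and use (5). Since $w$ is arbitrary,
$$\partial_{Bv}A-\partial_{Av}B=B\,\partial_vA-A\,\partial_vB.$$
If $v\in K$, the right side lies in $\mathcal A$. If also $Av\in K$, then $\partial_{Av}B\in\mathcal A$. By (7),
$$v\in K,\ Av\in K\quad\Longrightarrow\quad DZ\,v\in K\ \text{ for all }Z\in\mathcal V.\tag{12}$$

**Step 3: closure.** Let $\mathcal V_0$ consist of the fields in $\mathcal V$ with values in $K$. It contains $L|_O$. Take $Y,Z\in\mathcal V_0$.

By (11) and (12), $DY\,X_0\in K$. The bracket $DY\,X_0-AY$ lies in $K$, because both $X_0$ and $Y$ annihilate $Q$. Hence $AY\in K$. Applying (12) with $v=Y$ gives $\partial_YZ\in K$. Moreover, $D(\partial_YZ)\in\mathcal A$ by (5). Thus $\partial_YZ\in\mathcal V_0$.

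Every field generated by $L$ therefore has a symmetric Jacobian at all regular points, and by density everywhere. ∎

### A.4 The local form

**Lemma A.3.** *Suppose the gradients $e_a=\nabla u_a$ are orthonormal on an open set, and put $H_a=D^2u_a$. Then $H_ae_b=0$ for all $a,b$. Along a segment from $x$ to $x+\sum_ay_ae_a(x)$ inside the set, the frame is constant and $u$ increases by $y$.*

*Proof.* Differentiating $\langle e_a,e_b\rangle=\delta_{ab}$ once and twice gives
$$H_ae_b+H_be_a=0,\qquad\partial_{e_b}H_a+\partial_{e_a}H_b+H_aH_b+H_bH_a=0.$$
In particular, $H_ae_a=0$ and $\partial_{e_a}H_a=-H_a^2$. Evaluate the second identity on $(e_a,e_b)$, using the symmetry of third derivatives. The result is $-3|H_ae_b|^2=0$.

The integral curves of $\sum_ay_ae_a$ are therefore straight lines along which the frame is constant. ∎

**Proposition A.4.** *Let $\mathfrak a$ be a gradient algebra. Near every point $x_0$ of a dense open set, there are functions $u_1,\dots,u_r$ with orthonormal gradients and $u(x_0)=0$, such that each $X\in\mathfrak a$ has the form*
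$$X=\sum_a\eta_a^X(u_a)\nabla u_a.$$
*The vectors $\eta^X(0)=(\eta_a^X(0))_a$, for $X\in\mathfrak a$, fill $\mathbb R^r$.*

*Proof.* Let $X,Y\in\mathfrak a$. By (5), $DX\,DY$ is symmetric, so the Jacobians commute. We use A.1 with $L=\mathfrak a$. Again by (5), $\partial_YDX\in\mathcal A$, so $Y\in K$ by (7).

Put $S_x=\{X(x):X\in\mathfrak a\}$. Choose a regular point $x_0$ near which $r=\dim S_x$ is constant. Such points form a dense open set. Closure under $\partial$ shows that $S$ is flat and that $S_x$ is invariant under $\mathcal A_x$.

Let $\Sigma=x_0+S_{x_0}$. Both $S$ and $Q$ are constant on $\Sigma$ near $x_0$. Choose any orthonormal basis $e_1,\dots,e_r$ of $S_{x_0}$ consisting of joint eigenvectors. If $X=\nabla\phi\in\mathfrak a$, then the Hessian of $\phi|_\Sigma$ is diagonal in this basis. Thus, for small $y$,
$$\phi\Big(x_0+\sum_ay_ae_a\Big)=\sum_af_a(y_a).$$

Choose fields $\nabla\phi_1,\dots,\nabla\phi_r\in\mathfrak a$ that span $S$ near $x_0$. The map $\Phi=(\phi_1,\dots,\phi_r)$ is a submersion whose fibers are tangent to $S^\perp$. Define $\pi=(\Phi|_\Sigma)^{-1}\circ\Phi$ on a small neighborhood with connected fibers.

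Any function whose gradient lies in $S$ is constant on these fibers. This applies to $\phi$. It also applies to $\langle X,Y\rangle$, whose gradient is $\partial_YX+\partial_XY$. Hence $D\Phi\,X$ has the same value at $x$ and $\pi(x)$, which gives
$$D\pi(x)X(x)=X(\pi(x)).$$
Inner products are constant on fibers, so $D\pi(x)$ is an isometry on $S_x$. It vanishes on $S_x^\perp$.

The functions $u_a=\langle\pi-x_0,e_a\rangle$ therefore have orthonormal gradients spanning $S$, and $\phi=\sum_af_a(u_a)$. Take $\eta_a^X=f_a'$. ∎

*Proof of Theorem 3.4.* Combine Propositions A.2 and A.4, with $h_a^T(y)=y+\eta_a^{T-\mathrm{id}}(y)$. The converse follows from Lemma A.3. ∎

### A.5 Analytic gradient algebras are spectral

**Proposition A.5.** *Let $\mathfrak a$ be a gradient algebra of analytic fields. There is a spectral system in which every $X\in\mathfrak a$ has the form $(\eta_1[x_1],\dots,\eta_J[x_J])$. Each $\eta_j$ is analytic, and is odd in type B.*

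*Proof.* Use the notation of Proposition A.4. If $r=0$, then $\mathfrak a=0$, so assume $r\ge1$.

Let $M$ be a small connected piece of $\{u=0\}$ through $x_0$, and put $e_a(z)=\nabla u_a(z)$. By Lemma A.3, this is a parallel normal frame, and
$$X\Big(z+\sum_ay_ae_a(z)\Big)=\sum_a\eta_a(y_a)\,e_a(z)\tag{13}$$
for $z\in M$ and small $y$. The function $\eta_a(t)=\langle X(x_0+te_a),e_a\rangle$ is analytic on $\mathbb R$. By analytic continuation, (13) holds for all $y\in\mathbb R^r$.

**Step 1: $M$ is isoparametric.** Differentiate (13) along $w\in T_zM$:
$$DX\Big(z+\sum_ay_ae_a(z)\Big)\Big(w+\sum_ay_aH_aw\Big)=\sum_a\eta_a(y_a)H_aw.\tag{14}$$
Choose $X_a\in\mathfrak a$ for which $\eta^{X_a}(0)$ is the $a$-th standard basis vector. At $y=0$, (14) shows that $H_a=DX_a$ on $TM$.

The spaces $E_i\cap T_zM$ have constant dimension and sum to $T_zM$. Fix a nonzero one. On it, $H_a$ acts as a scalar $\nu_a(z)$ that is smooth in $z$. We must show that $\nu=(\nu_a)_a$ is constant. By (14), for every $X\in\mathfrak a$,
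$$\langle\nu(z),y\rangle=-1\quad\Longrightarrow\quad\sum_a\nu_a(z)\,\eta_a(y_a)=0.\tag{15}$$

Suppose that $\nu'(t)\ne0$ along some curve in $M$. Pass to an interval on which $I=\{a:\nu_a(t)\ne0\}$ is constant and nonempty. The hyperplanes $\langle\nu(t),y\rangle=-1$ cover a nonempty open set. Indeed, each contains a point $y$ with $\langle\nu'(t),y\rangle\ne0$, and the implicit function theorem applies there.

If $I=\{a\}$, then (15) makes $\eta_a$ vanish on an interval, and hence identically. If $a,b\in I$ are distinct, differentiating (15) within the hyperplane gives $\eta_a'(y_a)=\eta_b'(y_b)$. This holds on an open set of $y$, so both derivatives equal one constant.

In either case there is a number $\kappa$, depending on $X$, such that $\eta_a(y_a)=\eta_a(0)+\kappa y_a$ for all $a\in I$. Now (15) says that $\langle\nu(t),\eta^X(0)\rangle=\kappa$. Hence $\nu'(t)$ is orthogonal to every $\eta^X(0)$. These vectors fill $\mathbb R^r$, a contradiction.

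**Step 2: Weyl symmetry.** Replace $M$ by its complete extension from (I1). Identity (13) extends to all $z\in M$ by analyticity. So does the statement that a potential $\phi$ of $X$, evaluated at $z+\sum_ay_ae_a(z)$, is independent of $z$.

Thus $\phi$ is constant on leaves, and $\phi|_\Sigma$ is $\Gamma$-invariant by (I2). Choose the origin as in (I3), and in $\Sigma$. From now on, use linear coordinates $\lambda$ on $\Sigma$, shifting the arguments of the $\eta_a$ accordingly. Then
$$X(\gamma\lambda)=\gamma X(\lambda)\qquad(\gamma\in\Gamma,\ \lambda\in\Sigma).\tag{16}$$

**Step 3: $\Gamma$ consists of signed permutations.** Consider the unital algebra generated by all $DX(\lambda)|_\Sigma$, for $X\in\mathfrak a$ and $\lambda\in\Sigma$. It is spanned by the projections onto the nonzero spaces $F_i=E_i(x_0)\cap\Sigma$. Indeed, the generators lie in this span for $\lambda$ near $x_0$, hence for all $\lambda$, and those at $x_0$ generate it.

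By (16), $\Gamma$ normalizes this algebra, so it permutes the $F_i$. Let $\gamma\in\Gamma$ be a reflection, and call its normal direction a *root*. There are two cases.

- Suppose $\gamma F_i\ne F_i$ for some $i$. Then the rank-one map $\gamma-\mathrm{id}$ is injective on $F_i$. So $F_i$ and $\gamma F_i$ are coordinate lines, and the root is $e_a\pm e_b$.
- Suppose $\gamma$ preserves every $F_i$. Then its root lies in one of them.

Let $F$ be one of the $F_i$ with $\dim F\ge2$. For distinct coordinates $a,b$ in $F$, we have $\eta_a'(\lambda_a)=\eta_b'(\lambda_b)$ identically. The $F$-component of $X(\lambda)$ is therefore $\kappa\lambda_F+p$, with $\kappa$ and $p$ constant. By (16), $p$ is orthogonal to all roots in $F$.

The $F$-components of the vectors $X(x_0)$ fill $F$. Their projections onto the span of the roots in $F$ are all multiples of one vector. Hence that span has dimension at most one. The basis of $F$ was arbitrary, so we may choose it to contain the root, if there is one. All roots now have the form $e_a$ or $e_a\pm e_b$.

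**Step 4: the blocks.** Join $a$ and $b$ when $e_a+e_b$ or $e_a-e_b$ is a root. In each connected component, change signs of basis vectors so that the roots along a spanning tree are differences. Their reflections generate all permutations of the component. A further root $e_a+e_b$ adds all even sign changes, and a root $e_a$ adds all sign changes. Each component is therefore of type A or B.

The coordinate space of a component is a sum of irreducible reflection factors, together with one fixed line in type A. Group the corresponding factors in (I3), adding that line in type A. This gives one spectral block for each component.

By (16), the $\eta_a$ coincide within a component, and are odd in type B. Since the leaves cover $\mathbb R^d$, (13) is the claimed formula. Finally, split the linear factor of $M$ into blocks $\mathbb R$, on which $\eta_j=0$. ∎

### A.6 Proof of the classification

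*Proof of Theorem 3.1.* Assume (1) of the theorem. The gradient algebra from Proposition A.2 consists of analytic fields. By Proposition A.5, every $T\in\mathcal T$ acts blockwise through the functions $h_j(t)=t+\eta_j(t)$. These are nondecreasing because $T$ is monotone. This proves (1)⇒(2). Proposition A.1 gives (2)⇒(3), and (3)⇒(1) is immediate. ∎

*Proof of Corollary 3.2.* If all transfers are spectral for one system, Proposition A.1 gives composability.

Conversely, suppose the convex hull is composable. By Section 2.1 and Theorem 3.1, the maps $T_{c_0\to c}$ are spectral diffeomorphisms. Their scalar functions are therefore increasing bijections, so their inverses are spectral. The map $T_{c_0\to c'}\circ T_{c_0\to c}^{-1}$ is then Brenier and carries $P_c$ to $P_{c'}$. By uniqueness it equals $T_{c\to c'}$, which also proves cycle consistency.

By (2), the increasing function $h_j$ carries $\rho_{j,c}$ to $\rho_{j,c'}$. Orthonormality of the frames gives (3). Taking $\hat T=\mathrm{id}$ gives the formula for $W_2^2$. ∎

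*Proof of Corollary 3.3.* Put $X=T-\mathrm{id}$. The commutator $[DX(x+tX(x)),DX(x)]$ is analytic in $t\in\mathbb R$ and has infinitely many zeros in $[0,1]$. It therefore vanishes identically. The Jacobian of $T_s\circ T_t$ is then a product of commuting positive semidefinite matrices. Apply Theorem 3.1 to $\{T_t:0\le t\le1\}$. ∎

### A.7 Arbitrary groups

*Proof of Theorem 3.5.* For $g,k\in G$, the matrix $Dg(x)Dk(x)^{-1}$ is a Jacobian of $gk^{-1}$, so it is symmetric. Hence A.1 applies to $L=\operatorname{span}G$.

The identity $Dg(kx)=D(gk)(x)Dk(x)^{-1}$, used for $k$ and $k^{-1}$, gives $\mathcal A_{kx}=\mathcal A_x$. Thus $G$ preserves the regular set. Locally $Q\circ k=Q$ with suitable labels, and $K_{kx}=Dk(x)K_x$.

Let $\Omega$ be the set of regular points near which $I=\{i:E_i\subset K\}$ is constant. The condition $E_i\not\subset K$ is open, so $\Omega$ is open and dense. It is also $G$-invariant. On $\Omega$, the distribution $R=\bigoplus_{i\in I}E_i$ is flat, and $Q$ is constant on its leaves.

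**Step 1: if $g$ fixes $x_0\in\Omega$, then $g(x)-x\in R_x$ near $x_0$.** Write
$$g(x)=x+s(x)+\delta(x),\qquad s(x)\in R_x,\quad\delta(x)\in R_x^\perp,$$
and put $y(x)=x+s(x)$. Near $x_0$,
$$Q(y(x))=Q(x)=Q(g(x)).\tag{17}$$
We show that $|D\delta|\le C|\delta|$ there.

For $w\in R$, we have $\partial_wQ=0$ and $Dg\,w-w\in R$, so $\partial_w\delta=0$.

Now let $w\in E_j$ be a unit vector, with $j\notin I$. Put $s_i=Q_is$ for $i\in I$. For $l\notin I$, equations (5) and (6) give
$$Q_l\,\partial_ws_i=Q_l(\partial_wQ_i)s_i=\frac{Q_l(\partial_{s_i}A)w}{a_i-a_l}.$$
Since $\partial_{s_i}A\in\mathcal A$, the $R^\perp$-component of $\partial_wy$ equals $b_jw$ for a scalar $b_j$ independent of $w$. Write $Dg=\sum_jg_jQ_j$. The $R^\perp$-component of $\partial_w\delta$ is then $(g_j-b_j)w$. Its $R$-component is $O(|\delta|)$, as one sees by differentiating $\sum_{i\in I}Q_i\delta=0$.

Differentiating (17) gives $b_jDQ(y)[w]=g_jDQ(gx)[w]$. Hence
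$$(g_j-b_j)\,DQ(y)[w]=g_j\big(DQ(y)-DQ(gx)\big)[w]=O(|\delta|).$$
Since $j\notin I$, the norm of $DQ(y)$ on $E_j(y)=E_j(x)$ is bounded below near $x_0$. Thus $g_j-b_j=O(|\delta|)$, which proves the bound. As $\delta(x_0)=0$, Grönwall's inequality gives $\delta=0$ near $x_0$.

**Step 2: all such $g$ are spectral for one system.** Let $\mathfrak a$ be the space of analytic fields $Y$ on $\mathbb R^d$ such that
$$DY(x)\in\mathcal A_x\quad\text{and}\quad\mathcal A_xY(x)\subset K_x$$
at every regular point. By (5), it is a gradient algebra.

Let $g$ be as in Step 1, and put $Y=g-\mathrm{id}$. The first condition holds everywhere, and the second holds near $x_0$. By (7), the second condition is equivalent to the identities
$$[\partial_vDZ(x),DZ(x)]=0,\qquad v=Dk_1(x)\cdots Dk_n(x)\,Y(x),$$
for all $Z\in L$, $n\ge0$ and $k_1,\dots,k_n\in G$. Each identity is analytic in $x$, so it holds everywhere. Hence $Y\in\mathfrak a$.

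Let $N$ be generated by the elements of $G$ that have a fixed point in $\Omega$. This generating set is closed under inversion and conjugation, so $N$ is normal. By Propositions A.5 and A.1, $N$ consists of spectral maps of one system. If $g(x)=g'(x)$ with $x\in\Omega$, then $g^{-1}g'$ fixes $x$ and lies in $N$. ∎

### A.8 Cycle consistency alone

*Proof of Proposition 3.6.* By cycle consistency, $DT_{c_0\to c'}(x)\,DT_{c_0\to c}(x)^{-1}$ is symmetric. Hence A.1 applies to $L=\operatorname{span}\{T_{c_0\to c}\}_c$. Choose a regular point $x_0$ and an orthonormal basis $e_1,\dots,e_d$ of joint eigenvectors there. Put $v=\sum_ae_a$.

Let $X\in L$ be nonzero, and let $X^{(n)}$ be its lowest nonzero homogeneous Taylor term at $x_0$. If $n\ge1$, continuity of $Q$ gives
$$DX^{(n)}(y)=\lim_{\varepsilon\to0}\varepsilon^{1-n}DX(x_0+\varepsilon y)\in\mathcal A_{x_0}.$$
This matrix is diagonal, so $X^{(n)}(y)=\sum_a\alpha_ay_a^ne_a$. The same formula holds for $n=0$. In particular, $X^{(n)}(v)\ne0$.

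The analytic function $t\mapsto X(x_0+tv)$ is therefore not identically zero, and cannot vanish on an interval. Restriction to any nontrivial segment of $x_0+\mathbb Rv$ is thus injective on $L$. ∎
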